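# Second-Order Expansions for Frequentist Model Average Estimators Without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hjort and Claeskens (2003a) found the limit distribution of model average and post-selection estimators under local misspecification. We determine the next term, of order $n^{-1/2}$, for the distribution function and the mean squared error. We assume i.i.d. data from a smooth model of fixed dimension, fourth moments, a consistency bound for the likelihood estimators, and piecewise analytic weights with non-degenerate boundaries. All-subsets AIC and smoothed AIC are included. The distribution result needs positive variance in the narrow model, and the risk result needs a moment bound. No Cramér or non-lattice condition is imposed, so the data may be discrete. The correction consists of a volume integral, a boundary integral, and an explicit sawtooth term from flat boundary pieces perpendicular to a lattice direction of the score. The remainder is $o(n^{-1/2})$, except possibly along sample sizes at which a sawtooth approaches its jump, and this order cannot be improved under our assumptions.

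**KEY WORDS:** *AIC, Edgeworth expansion, focussed information criterion, lattice correction, local misspecification, model averaging*

## 1. Introduction and summary

An estimator that averages over candidate models with data-driven weights is rarely close to normal, even in large samples. Theorem 4.1 of Hjort and Claeskens (2003a) describes what happens instead. Suppose the data have density $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$, and let $\hat\mu_S$ estimate a focus parameter $\mu$ in the submodel which frees the $\gamma_j$ with $j\in S$. If $\hat\mu=\sum_S c(S\mid D_n)\hat\mu_S$, where $D_n=\sqrt n(\hat\gamma_{\rm full}-\gamma_0)$, then

$$\Lambda_n=\sqrt n(\hat\mu-\mu_{\rm true})\to_d\Lambda=\sum_S c(S\mid D)\Lambda_S,\qquad {\rm E}\Lambda^2=\tau_0^2+R(\delta).\tag{1.1}$$

Here $D$ and the $\Lambda_S$ are jointly normal, and $\tau_0^2$ is the limiting variance in the narrow model.

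**1.1. How accurate is the limit?** Result (1.1) gives no rate, and its authors list finite-sample corrections among their topics for further work. In the rejoinder to the discussion, Hjort and Claeskens (2003b, eq. (1.2)) anticipate that typically

$$n\,{\rm E}(\hat\mu-\mu_{\rm true})^2=\rho_1(\delta)+\rho_2(\delta)/\sqrt n+\cdots,\tag{1.2}$$

and remark that $\rho_2$ is hard to obtain. There are two obstacles. Selection makes the estimator jump across surfaces whose positions are perturbed at order $n^{-1/2}$. Also, many applications involve discrete data, where the usual Edgeworth theory is unavailable. We find $\rho_2$, along with a further term which (1.2) may need.

**1.2. An illustration: selection for Poisson counts.** Let the data be Poisson with mean $\mu=1+\gamma$, and let the AIC choose between $\gamma=0$ and a free $\gamma$. At $\delta=0$ the limiting risk is $0.5724\ldots$. With $B(t)=t-\lfloor t\rfloor-\frac12$ and $\phi$ the standard normal density, our theorem gives

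$$n\,{\rm E}(\hat\mu-\mu_{\rm true})^2=0.5724\ldots+\frac{2\phi(\sqrt2)}{\sqrt n}\Big\{B\big(\sqrt{2n}+\tfrac13\big)+B\big(\sqrt{2n}-\tfrac13\big)\Big\}+o(n^{-1/2}),\tag{1.3}$$

as long as $\sqrt{2n}\pm\frac13$ stay away from the integers. The bracket does not converge, so no coefficient $\rho_2$ makes (1.2) true here. Table 1.1 shows that the oscillation is visible at small sample sizes.

| $n$ | 8 | 9 | 10 | 11 |
|---|---|---|---|---|
| exact | 0.576 | 0.624 | 0.562 | 0.519 |
| first order, (1.1) | 0.572 | 0.572 | 0.572 | 0.572 |
| second order, (1.3) | 0.572 | 0.620 | 0.567 | 0.518 |

TABLE 1.1. Mean squared error times $n$ for the post-AIC estimator of a Poisson mean. The exact values are finite sums of Poisson probabilities.

**1.3. Related work.** First-order results related to (1.1) include Liu (2015) and Cheng, Liao and Shi (2019); see also the review by Claeskens and Hjort (2026). Pötscher (2006) gives exact distributions for an averaging estimator in the normal linear model. The closest second-order work is that of Hjort and Claeskens (2003b, Section 6), who follow up on Tsai (2003) with a formal risk correction for one fixed submodel, and of Albers, Boon and Kallenberg (2000), who study size and power of a test after a single pretest.

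For smooth functions of means, Edgeworth expansions hold under Cramér's condition (Bhattacharya and Ghosh, 1978) or partial versions of it (Bai and Rao, 1991; Wei, Hu and Bai, 2025). For expectations of smooth functions no such condition is needed (Götze and Hipp, 1978). The sawtooth correction for lattice sums is due to Esseen (1945). Multivariate versions and curved regions are treated by Yarnold (1972) and Bhattacharya and Ranga Rao (1976). Babu and Singh (1989) show that the usual one-term expansion typically survives when some coordinates are lattice, and Decrouez and Hall (2013) and Götze and van Zwet (2021) study other discrete statistics. Our proof borrows band-limited smoothing from local limit theory (Stone, 1965). Its main contribution is to evaluate the effect of moving selection boundaries for an arbitrary distribution of the score.

**1.4. The present article.** Section 2 gives assumptions and notation. Section 3 expands the submodel estimators, and expectations taken over selection events. The main theorem is in Section 4, and Section 5 verifies its conditions for AIC and FIC schemes. Section 6 treats maximal risk and sharpness, and Section 7 contains concluding remarks. The proofs are collected in Section 8.

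## 2. A second-order framework

**2.1. Models and assumptions.** Write $\alpha=(\theta,\gamma)\in\mathbb R^d$, where $d=p+q$, $p\ge0$ and $q\ge1$. Put $\alpha_0=(\theta_0,\gamma_0)$ and $\varepsilon=n^{-1/2}$. The observations $Y_1,\dots,Y_n$ are independent with density $f(y,\theta_0,\gamma_0+\varepsilon\delta)$ with respect to some dominating measure. An observation may include a random covariate.

The candidates form a list $\mathcal S$ of subsets of $\{1,\dots,q\}$. Model $S$ fixes $\gamma_j=\gamma_{0,j}$ for $j\notin S$. Its maximum likelihood estimator is $\hat\alpha_S$, and $\hat\mu_S=\mu(\hat\alpha_S)$.

- **(A1)** On a ball $\mathcal U$ around $\alpha_0$ the densities have common support, $\mu$ has three continuous derivatives, and $\log f$ has four. The derivatives of $\log f$ of orders one to four are bounded by a function $M(y)$ with $\sup_{\alpha\in\mathcal U}{\rm E}_\alpha M(Y)^4<\infty$. At $\alpha_0$ the score has mean zero and a positive definite variance matrix $J$, equal to minus the mean Hessian.
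- **(A2)** For each ball around $\alpha_0$, the probability that $\hat\alpha_S$ fails to be a likelihood maximiser lying in that ball is $O(1/n)$, uniformly for bounded $\delta$. This holds for each $S\in\mathcal S$ and for the full model.

For concave log-likelihoods (A2) follows from (A1); see the proof of Lemma 3.1. Since the mean squared error can be infinite even when (1.1) holds, the risk results need one more condition.

- **(A3)** Some absolute moment of $\Lambda_n$ of order greater than four is bounded for large $n$, uniformly for bounded $\delta$.

**2.2. Canonical coordinates.** Write $\alpha=\alpha_0+\varepsilon J^{-1/2}t$. The true value of $t$ is $a=J^{1/2}(0,\delta)$. Model $S$ becomes a linear subspace $\mathcal E_S$, with orthogonal projection $P_S$.

Let $w$ and $\mu_2$ be the gradient and Hessian of $\mu(\alpha_0+J^{-1/2}t)$ at $t=0$. With $Z\sim{\rm N}_d(a,I)$, the quantities in (1.1) are

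$$\Lambda_S=w\cdot(P_SZ-a),\qquad \tau_S=|P_Sw|,\qquad\tau_0=|P_\emptyset w|,$$

while $D$ consists of the last $q$ coordinates of $J^{-1/2}Z$. Thus $D$ is a one-to-one linear function of $(I-P_\emptyset)Z$.

**2.3. Second-order quantities.** Let $l_j(y)$ be the $j$th derivative of $\log f(y,\alpha_0+J^{-1/2}t)$ at $t=0$, viewed as a $j$-linear form. With ${\rm E}_0$ denoting expectation under $\alpha_0$, define

$$G[t_1,t_2,t_3]={\rm E}_0\,l_2[t_1,t_2]\,l_1[t_3],\qquad L={\rm E}_0\,l_3,\qquad \tilde l_2=l_2+I-G[\cdot,\cdot,l_1].$$

The matrix $\tilde l_2(Y)$ has mean zero and is uncorrelated with the score. It vanishes in full exponential families, and its variance measures statistical curvature (Efron, 1975).

Choose coordinates on the linear span of its support so that $\xi=(l_1,\tilde l_2)\in\mathbb R^m$ has identity variance matrix, and put

$$X_n=(Z_n,A_n)=\varepsilon\sum_{i=1}^n\xi(Y_i).$$

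Points of $\mathbb R^m$ are written $x=(z,A)$, where $A$ is identified with the corresponding matrix. We let $\phi$ be the standard normal density in any dimension, and $\phi_a(x)=\phi(z-a)\phi(A)$. Two polynomials carry the second-order information:

$$\begin{aligned}V(t;x)&=\tfrac12A[t,t]+\tfrac12G[t,t,z]+\tfrac16L[t,t,t],\\ \pi_a(z)&=\tfrac16{\rm E}_0\{(l_1\cdot z)^3-3|l_1|^2\,l_1\cdot z\}+V(a;z,0).\end{aligned}\tag{2.1}$$

## 3. Expansion theory

**3.1. Estimators in submodels.** Put $r_n=(\log n)^{3/4}$. Let $\Omega_n$ be the event on which the following hold:

- $|X_n|$ and $|\varepsilon\sum_i\{l_3(Y_i)-L\}|$ are at most $r_n$;
- the average of the $M(Y_i)$ is at most $1+\sup_{\mathcal U}{\rm E}_\alpha M(Y)$;
- the estimators of (A2) are maximisers lying in a small fixed open ball, chosen in Section 8.

Call a function *tame* if it is real analytic, and it and each of its derivatives grow at most polynomially. A sequence of variables $T_n$ is *expandable*, with terms $(g,g^*)$, if $g$ and $g^*$ are tame and

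$$T_n=g(Z_n)+\varepsilon g^*(X_n)+O\{\varepsilon^2(\log n)^C\}\quad\text{uniformly on }\Omega_n,$$

for some $C$. By Taylor's formula, tame functions of expandable variables are expandable, with terms given by the chain rule.

Let $\ell_n(t)$ be the log-likelihood ratio of $t$ against $0$, and let $\hat t_S$ correspond to $\hat\alpha_S$. Derivatives of $V$ are taken in $t$.

**LEMMA 3.1.** *Under* (A1) *and* (A2), $\Pr(\Omega_n^c)=O(1/n)$. *The variables $\hat t_S$, $\ell_n(\hat t_S)$ and $\sqrt n(\hat\mu_S-\mu_{\rm true})$ are expandable, with terms*

$$\big(P_Sz,\ P_S\nabla V(P_Sz;x)\big),\qquad\big(\tfrac12|P_Sz|^2,\ V(P_Sz;x)\big),\qquad(\lambda_S,\lambda_S^*),$$

*respectively, where*

$$\lambda_S=w\cdot(P_Sz-a),\qquad\lambda_S^*=w\cdot P_S\nabla V(P_Sz;x)+\tfrac12\mu_2[P_Sz,P_Sz]-\tfrac12\mu_2[a,a].\tag{3.1}$$

*The observed information per observation and the gradient of $\mu$, both at $\hat\alpha_{\rm full}$, are expandable with constant first terms and linear second terms. All bounds are uniform for bounded $\delta$.*

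**3.2. Selection events.** A *cell* is a finite, possibly empty, list of expandable constraints $T_{n,k}$, with terms $(g_k,g_k^*)$. It *describes* an event if, on $\Omega_n$, the event occurs when all $T_{n,k}>0$ and fails when some $T_{n,k}<0$. Ties may be resolved in any way. The region and faces of the cell are

$$\mathcal C=\{z:g_k(z)>0\text{ for all }k\},\qquad F_k=\{z:g_k(z)=0,\ g_l(z)>0\text{ for }l\ne k\}.$$

We also write $\mathcal C$ for the cell itself. It is *regular* if the following conditions hold.

- **(R1)** For each $k$, the reciprocal of $|g_k|+|\nabla g_k|+\sum_l\max(-g_l,0)$ is bounded by a polynomial.
- **(R2)** For $k\ne l$, the set where $g_k=g_l=0$ and all the other $g_j\ge0$ has zero $(d-1)$-dimensional measure.
- **(R3)** Each $g_k$ vanishes identically on at most finitely many hyperplanes.

Suppose $g_k$ vanishes on a hyperplane $\{\nu\cdot z=b\}$, with $|\nu|=1$, which meets $F_k$ in a non-empty set $F$. We call $F$ a *lattice piece* if $\nu\cdot l_1(Y)$ is concentrated on some lattice $\beta+s\mathbb Z$. Taking the span $s$ maximal, define the *phase* of the piece by

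$$\Theta_n(x)=\frac1s\Big\{\sqrt n\,b-n\beta-\frac{g_k^*(x)}{\partial_\nu g_k(z)}\Big\},\qquad z\in F.\tag{3.2}$$

The piece is *rigid* if its phase does not depend on $x$. A sequence of sample sizes is *separated* if the phases of all rigid pieces stay bounded away from the integers along it. When there are no rigid pieces, the sequence of all $n$ is separated.

**3.3. Expectations over a cell.** Integrals over subsets of $z$-space will always include integration over all $A$, and $\sigma$ denotes surface measure (counting measure if $d=1$). For terms $(\lambda,\lambda^*)$, define

$$Q(\mathcal C,\lambda)=\int_{\mathcal C}(\lambda^2\pi_a+2\lambda\lambda^*)\phi_a\,dx+\sum_k\int_{F_k}\lambda^2\frac{g_k^*}{|\nabla g_k|}\phi_a\,d\sigma,\tag{3.3}$$

$$B_n(\mathcal C,\lambda)=\sum_{\text{lattice pieces }F}s\int_F\lambda^2\,{\rm sign}(\partial_\nu g_k)\,B(\Theta_n)\,\phi_a\,d\sigma.\tag{3.4}$$

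The argument $\lambda=1$ stands for the terms $(1,0)$.

**PROPOSITION 3.2.** *Assume* (A1) *and* (A2), *and fix $\delta$. Let the event $E_n$ be described by a regular cell $\mathcal C$, and let $T_n$ be expandable with terms $(\lambda,\lambda^*)$. Then*

$${\rm E}\,T_n^2I\{E_n\cap\Omega_n\}=\int_{\mathcal C}\lambda^2\phi_a\,dx+\varepsilon\{Q(\mathcal C,\lambda)+B_n(\mathcal C,\lambda)\}+o(\varepsilon)$$

*along each separated sequence. The formula holds for all $n$ with $O(\varepsilon)$ in place of $o(\varepsilon)$.*

## 4. Post-selection and compromise estimators to second order

A model averaging scheme is called *regular* if it has the following form.

1. The sample space is divided into a fixed finite number of branches. Branch $j$ is described by a regular cell $\mathcal C_j$, and the regions $\mathcal C_j$ partition $\mathbb R^d$ up to a null set.
2. On branch $j$ the estimator is $\hat\mu=\sum_Sc_{n,j}(S)\hat\mu_S$. The weights sum to one and are expandable, with terms $(c_{j,S},c_{j,S}^*)$.
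3. Constraints and weights do not involve $\delta$. Their first terms depend on $z$ only through $(I-P_\emptyset)z$, that is, only through $D$.

The second terms may depend on all of $x$. This matters because actual AIC and FIC weights are functions of $D_n$ only to first order.

On branch $j$, the error $\Lambda_n$ equals an expandable variable $\Lambda_{n,j}$ with terms

$$\lambda_j=\sum_Sc_{j,S}\lambda_S,\qquad\lambda_j^*=\sum_S(c_{j,S}\lambda_S^*+c_{j,S}^*\lambda_S).\tag{4.1}$$

The limit in (1.1) is $\Lambda=\lambda_j(Z)$ for $Z\in\mathcal C_j$. Let $\mathcal C_j(y)$ be the cell obtained by adding the constraint $y-\Lambda_{n,j}$ to $\mathcal C_j$.

**THEOREM 4.1.** *Consider a regular scheme under* (A1) *and* (A2). *If $\tau_0>0$, the cells $\mathcal C_j(y)$ are regular, and*

$$\Pr\{\Lambda_n\le y\}=\Pr\{\Lambda\le y\}+\frac1{\sqrt n}\sum_j\big\{Q(\mathcal C_j(y),1)+B_n(\mathcal C_j(y),1)\big\}+o(n^{-1/2}).\tag{4.2}$$

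*If* (A3) *holds, then for any $\tau_0\ge0$,*

$$n\,{\rm E}(\hat\mu-\mu_{\rm true})^2=\tau_0^2+R(\delta)+\frac1{\sqrt n}\Big\{R_1(\delta)+\sum_jB_n(\mathcal C_j,\lambda_j)\Big\}+o(n^{-1/2}),\tag{4.3}$$

*where $R_1(\delta)=\sum_jQ(\mathcal C_j,\lambda_j)$. Each expansion is valid in the following sense.*

*(i) For fixed $\delta$ and $y$, it holds along every sequence that is separated for the cells involved.*

*(ii) If these cells have no lattice pieces for any $\delta$ and $y$, it holds for all $n$, uniformly in $y\in\mathbb R$ and bounded $\delta$.*

*(iii) In all cases the left hand side differs from its first-order limit by $O(n^{-1/2})$, uniformly in $y\in\mathbb R$ and bounded $\delta$.*

Without lattice pieces, (4.3) establishes (1.2) with $\rho_2=R_1$. Part (iii) is a Berry–Esseen theorem for (1.1).

**REMARK 4.1.** The polynomial $\pi_a$ accounts for skewness of the score and for the change of its distribution under the local alternative. The term $\lambda_j^*$ accounts for non-linearity of the estimators and perturbation of the weights. The surface integral in (3.3) measures probability moved from one branch to another, and has no counterpart for a single submodel. ■

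**REMARK 4.2.** Curvature damps the lattice term. For the schemes of Section 5, each $g_k^*$ is affine in $A$, so the phase given $z$ is normal, with some variance $v(z)^2$. Where $v(z)>0$, integrating over $A$ replaces $B(\Theta_n)$ by

$$-\sum_{j\ge1}\exp\{-2\pi^2j^2v(z)^2\}\,\frac{\sin\{2\pi j\Theta_n(z,0)\}}{\pi j}.\qquad■$$

## 5. Some selection and averaging schemes

Call a regular scheme *symmetric* if its constraints and weights have even first terms and odd second terms.

**5.1. AIC selection.** Up to a constant, ${\rm AIC}_{n,S}=2\ell_n(\hat t_S)-2|S|$. The branch on which $S$ wins has one constraint for each rival $S'$, with terms

$$g_{S,S'}=|P_Sz|^2-|P_{S'}z|^2-2(|S|-|S'|),\qquad g_{S,S'}^*=2\{V(P_Sz;x)-V(P_{S'}z;x)\}.\tag{5.1}$$

For $j\notin S_0$, let $\nu_{S_0,j}$ be a unit vector in $\mathcal E_{S_0\cup\{j\}}$ orthogonal to $\mathcal E_{S_0}$. Up to sign, $\nu_{S_0,j}\cdot l_1$ is the standardised efficient score for adding $\gamma_j$ to model $S_0$.

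**PROPOSITION 5.1.** *Suppose $\mathcal S$ is closed under intersection, as with all subsets or nested models. Then AIC selection is regular and symmetric. A lattice piece of a selection cell must have normal $\nu_{S_0,j}$, or normal proportional to $\nu_{S_0,j}\pm\nu_{S_0,k}$, for some $S_0,j,k$.*

Thus (1.2) holds for the AIC, under (A1)–(A3), whenever these finitely many scores are non-lattice.

For the illustration of Section 1.2 we have $l_1=Y-1$, $G=-1$, $L=2$ and $\tilde l_2=0$. The wide branch has $g=z^2-2$ and $g^*=-z^3/3$. Its boundary points $\pm\sqrt2$ are rigid pieces with span one and phases $\pm\sqrt{2n}+\frac13$. At $\delta=0$ we have $\lambda^2=2$ at these points, while the narrow branch has zero error. Also $R_1(0)=0$ by symmetry, and (A3) holds since $|\Lambda_n|\le|Z_n|+|\delta|$. This gives (1.3).

**5.2. Smoothed AIC.** The weights of Buckland, Burnham and Augustin (1997) are proportional to $\exp(\frac12{\rm AIC}_{n,S})$. There is a single branch, with

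$$c_S\propto\exp(\tfrac12|P_Sz|^2-|S|),\qquad c_S^*=c_S\Big\{V(P_Sz;x)-\sum_{S'}c_{S'}V(P_{S'}z;x)\Big\}.$$

**PROPOSITION 5.2.** *For any list $\mathcal S$, smoothed AIC is regular and symmetric, and no lattice pieces occur in* (4.3). *If $\tau_0>0$ and the vectors $P_Sw$, $S\in\mathcal S$, are not all equal, none occur in* (4.2) *either.*

In this case the distribution function has a uniform expansion free of oscillation, even when every candidate estimator has a lattice distribution.

**5.3. FIC selection and smoothing.** The focussed information criterion of Claeskens and Hjort (2003) has the limit form

$${\rm FIC}_S=\{w\cdot(I-P_S)z\}^2+2(\tau_S^2-\tau_0^2).$$

This is a quadratic form in $D$ plus a constant, with coefficients depending smoothly on $J$ and the gradient of $\mu$. We consider the version which inserts $D_n$, together with the observed information and the gradient at $\hat\alpha_{\rm full}$. Smoothed FIC uses weights proportional to the estimate of $\exp\{-\frac12\kappa\,{\rm FIC}_S/(\tau_{\rm full}^2-\tau_0^2)\}$, for a fixed $\kappa\ge0$.

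**PROPOSITION 5.3.** *FIC selection is regular and symmetric if the $\tau_S$, $S\in\mathcal S$, are distinct. Smoothed FIC is regular and symmetric, with a single branch, if $\tau_{\rm full}>\tau_0$.*

## 6. Maximal risk and sharpness

**6.1. Maximal risk.** Schemes are often compared through their maximal risk in the limit experiment. For symmetric schemes without lattice pieces, the second-order correction to this maximum is never negative.

**COROLLARY 6.1.** *For a regular symmetric scheme, $R_1(-\delta)=-R_1(\delta)$. Suppose also that* (A1)–(A3) *hold and that the selection cells have no lattice pieces. Let $\Delta=-\Delta$ be compact, and let $\Delta_0$ be the set of maximisers of $R$ in $\Delta$. Then*

$$\sup_{\delta\in\Delta}n\,{\rm E}(\hat\mu-\mu_{\rm true})^2=\tau_0^2+\max_\Delta R+n^{-1/2}\max_{\Delta_0}|R_1|+o(n^{-1/2}).$$

**6.2. Sharpness.** The remainder in (4.3) cannot be given a better order. Moreover, continuity of the weights, which suffices for (1.1), gives no rate at all.

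**PROPOSITION 6.2.** *Let $\kappa_n$ be any positive sequence tending to zero, and take $\delta=0$.*

*(a) There is a model and a regular scheme, satisfying* (A1)–(A3) *and without lattice pieces, for which the remainder in* (4.3) *exceeds $\kappa_n/\sqrt n$ infinitely often.*

*(b) In the Poisson model of Section 1.2 there are continuous weights $c(S\mid D_n)\in[0,1]$ for which $|{\rm E}\Lambda_n^2-{\rm E}\Lambda^2|>\kappa_n$ infinitely often.*

## 7. Concluding remarks

**7.1. Exceptional sample sizes.** When a rigid phase is close to an integer, the boundary passes close to a lattice hyperplane carrying probability of order $n^{-1/2}$. Higher-order terms, or the rule for ties, then decide on which side this mass falls. Such sample sizes are covered by part (iii) of Theorem 4.1 only.

**7.2. Scope.** The theorem asks for more smoothness than (1.1), of both model and weights. It does not cover fixed regression designs, growing dimension or unbounded $\delta$. The condition $\tau_0>0$ in (4.2) excludes atoms in the distribution of $\Lambda$. Like the limit itself, the correction depends on $\delta$, which cannot be estimated consistently.

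## 8. Proofs of lemmas and theorems

Below, $C$ and $c$ are positive constants that may change from line to line. We often use $e^{Cr_n}=n^{o(1)}$ and $e^{-cr_n^2}=o(1/n)$.

**PROOF OF LEMMA 3.1.** Integrating $\partial f=f\,\partial\log f$ along the segment from $\alpha_0$ to the true value shows that the means of $\xi(Y)$ and $l_3(Y)-L$ are $O(\varepsilon)$. For centred i.i.d. variables $U_i$ with bounded fourth moment, the Fuk–Nagaev inequality (Nagaev, 1979) gives

$$\Pr\Big\{\Big|\varepsilon\sum_iU_i\Big|>r\Big\}\le Cn^{-1}r^{-4}+2e^{-cr^2}.$$

Together with Chebyshev's inequality and (A2), this yields $\Pr(\Omega_n^c)=O(1/n)$.

We have the identity $n^{-1}\sum_il_2(Y_i)=-I+\varepsilon(A_n+G[\cdot,\cdot,Z_n])$. On $\Omega_n$, for $|t|\le3r_n$, Taylor's formula therefore gives

$$\ell_n(t)=t\cdot Z_n-\tfrac12|t|^2+\varepsilon V(t;X_n)+O(\varepsilon^2r_n^4).\tag{8.1}$$

The same bound holds for the first two derivatives of the remainder.

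Throughout $\mathcal U$ we have $\nabla^2\ell_n=-I+O(\varepsilon r_n+|\alpha-\alpha_0|)$. Choose the ball in the definition of $\Omega_n$ so that $\nabla^2\ell_n\le-\frac12I$ there for large $n$. Then $t\cdot\nabla\ell_n(t)\le|t|r_n-\frac12|t|^2$ in the ball. Each submodel consequently has exactly one stationary point there, and it is a local maximum with $|t|\le2r_n$. This argument uses only the first two requirements of $\Omega_n$, so it also proves (A2) for concave log-likelihoods.

The equation $P_S\nabla\ell_n(\hat t_S)=0$ reads

$$\hat t_S=P_SZ_n+\varepsilon P_S\nabla V(\hat t_S;X_n)+O(\varepsilon^2r_n^4).$$

Substituting it into itself gives the terms of $\hat t_S$. The other assertions follow by inserting these in (8.1), in its Hessian, and in the Taylor expansions of $\mu$ and its gradient. ■

For Proposition 3.2 we need the distribution of $X_n$ at resolution $\varepsilon$. Put

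$$\chi(u)={\rm E}_0e^{iu\cdot\xi},\qquad\Gamma=\{u\in\mathbb R^m:|\chi(u)|=1\}.$$

Let $N$ be independent of the data, with density proportional to the squared Fourier transform of a smooth, even, non-negative function of compact support. Then $N$ is symmetric, has all moments, and satisfies $\Pr\{|N|\le1\}>0$. Its characteristic function $\psi$ is smooth with compact support.

**LEMMA 8.1.** *For fixed $\rho>0$, the density of $X_n+\rho\varepsilon N$ under $\alpha_0$ is*

$$\phi(x)\sum_{u\in\Gamma}\chi(u)^ne^{-iu\cdot x/\varepsilon}\{\psi(\rho u)+\varepsilon e_u(x)\}+O(\varepsilon^2),\tag{8.2}$$

*uniformly in $x$. Only finitely many terms are non-zero. The $e_u$ are polynomials not depending on $n$, and $e_0(x)=\frac16{\rm E}_0\{(\xi\cdot x)^3-3|\xi|^2\xi\cdot x\}$.*

**PROOF.** For $u\in\Gamma$ the variable $e^{iu\cdot\xi}$ is almost surely constant, so $\chi(u+v)=\chi(u)\chi(v)$. Since $|\chi(v)|\le e^{-|v|^2/4}$ near zero, $\Gamma$ is a discrete group.

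Apply Fourier inversion to $\chi(\varepsilon t)^n\psi(\rho\varepsilon t)$. Here $\varepsilon t$ ranges over a fixed compact set. Outside small balls around the finitely many points of $\Gamma$ in this set, the contribution is exponentially small. Near $u\in\Gamma$, write $\varepsilon t=u+\varepsilon v$ with $|v|\le c/\varepsilon$. Taylor expansion of $\log\chi$ and of $\psi$ gives

$$\chi(\varepsilon v)^n=e^{-|v|^2/2}\{1+\tfrac16\varepsilon{\rm E}_0(iv\cdot\xi)^3\}+O\{\varepsilon^2(1+|v|^6)e^{-|v|^2/4}\},$$

$$\psi(\rho u+\rho\varepsilon v)=\psi(\rho u)+\rho\varepsilon v\cdot\nabla\psi(\rho u)+O(\varepsilon^2|v|^2).$$

Invert term by term, noting that $\psi(0)=1$ and $\nabla\psi(0)=0$. ■

**PROOF OF PROPOSITION 3.2.** *Step 1: the boundary layer.* For a fixed constant $C_0$, let

$$\mathcal N_n=\{x:|\min_kg_k(z)|\le\varepsilon C_0(1+|x|)^{C_0}\},$$

taken to be empty if there are no constraints. We claim that

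$${\rm vol}(\mathcal N_n\cap\{|x|\le r\})\le C\varepsilon(1+r)^C\quad\text{for all }r>0.\tag{8.3}$$

Take $K=C(1+r)^C$ bounding the reciprocals in (R1), and the first and second derivatives of the $g_k$, on a slightly larger ball. Put $t=\varepsilon C_0(1+r)^{C_0}$. If $t\ge c/K$, then (8.3) follows from the volume of the ball.

Otherwise, with $c$ small, (R1) gives $|\nabla g_k|\ge1/(2K)$ at every point of the layer where $g_k$ attains the minimum. Divide the ball into cubes of side $c/K^2$. In a cube containing such a point, one partial derivative of $g_k$ exceeds $c/K$ in absolute value throughout. The set $\{|g_k|\le t\}$ therefore has thickness at most $CKt$ in that direction. Summing over the cubes proves (8.3).

The same cubes show that the area of $F_k\cap\{|z|\le r\}$ grows at most polynomially. Hence (3.3) is finite and (3.4) is bounded. By (8.3), the set $\{\min_kg_k=0\}$ is null, and summation over shells gives

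$$\int_{\mathcal N_n\cap\{|x|\ge r\}}e^{-|x|^2/8}\,dx\le C\varepsilon e^{-r}.\tag{8.4}$$

*Step 2: reduction to a smooth function of $X_n$.* Fix $\eta\in(0,1]$. Let $H$ be the smooth distribution function of a variable $U$ with values in $[\eta/2,\eta]$ or in $[-\eta,-\eta/2]$. For large $n$, on $\Omega_n$, the product $\prod_kH(g_k/\varepsilon+g_k^*)$ evaluated at $X_n$ is a lower bound for $I\{E_n\}$ in the first case and an upper bound in the second.

Let $\zeta_n$ be a cut-off with bounded derivatives, equal to one for $|x|\le r_n$ and to zero for $|x|\ge r_n+1$. Put

$$W_n=\zeta_n\,e^{a\cdot z-|a|^2/2}\{1+\varepsilon V(a;x)\}(\lambda+\varepsilon\lambda^*)^2,\qquad\Psi_n=W_n\prod_kH(g_k/\varepsilon+g_k^*).$$

Then $0\le W_n\le n^{o(1)}$ for large $n$. Change measure to $\alpha_0$, use (8.1) for the likelihood ratio $e^{\ell_n(a)}$, and recall that $\Omega_n^c$ has probability $O(1/n)$ under $\alpha_0$. The expectation in the proposition then lies between the two versions of ${\rm E}_0\Psi_n(X_n)$, up to an error $n^{-1+o(1)}$.

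*Step 3: adding noise.* For suitable $C_0$, the product in $\Psi_n$ is locally constant outside $\mathcal N_n$. Thus

$$|\nabla^2\Psi_n(x)|\le C_\eta e^{C|x|}\big(1+\varepsilon^{-2}I\{x\in\mathcal N_n\}\big)I\{|x|\le r_n+2\}.$$

After increasing the constants, the same bound holds for the supremum $h_n(x)$ of $|\nabla^2\Psi_n|$ over the $\varepsilon$-ball around $x$. For $|v|\le1$, Lemma 8.1 with $\rho=1$, together with (8.3) and (8.4), gives

$${\rm E}_0|\nabla^2\Psi_n(X_n+v)|\le\frac{{\rm E}_0h_n(X_n+\varepsilon N+v)}{\Pr\{|N|\le1\}}\le C\int h_n(x)(e^{-|x|^2/4}+\varepsilon^2)\,dx\le C_\eta/\varepsilon.$$

Now fix $\rho\in(0,1]$, and expand $\Psi_n(X_n+\rho\varepsilon N)$ around $X_n$ on the event $|\rho\varepsilon N|\le1$. The linear term has mean zero by symmetry, and the complementary event has probability $O(\varepsilon^4)$. Therefore

$$|{\rm E}_0\Psi_n(X_n)-{\rm E}_0\Psi_n(X_n+\rho\varepsilon N)|\le C_\eta\rho^2\varepsilon+o(\varepsilon),\tag{8.5}$$

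with $C_\eta$ independent of $\rho$. Since $\int\Psi_n\,dx\le n^{o(1)}$, Lemma 8.1 shows that the second expectation equals $\sum_{u\in\Gamma}\chi(u)^nI_n(u)+o(\varepsilon)$, where

$$I_n(u)=\int\Psi_n\,\phi\,\{\psi(\rho u)+\varepsilon e_u\}\,e^{-iu\cdot x/\varepsilon}\,dx.$$

*Step 4: integrals across the layer.* Let $h$ be continuous with $|h|\le Ce^{-|x|^2/4}$. Let $\Phi(t,v)$ be either $H'(t+v)$ or $H(t+v)-I\{t>0\}$. For each $l\ne k$, let $H_{n,l}$ be either $H(g_l/\varepsilon+g_l^*)$ or $I\{g_l>0\}$. Regard $\nabla g_k$ as a vector in $\mathbb R^m$ with zero $A$-part. We claim that for each fixed $u$,

$$\begin{aligned}&\frac1\varepsilon\int h\,\Phi(g_k/\varepsilon,g_k^*)\prod_{l\ne k}H_{n,l}\;e^{-iu\cdot x/\varepsilon}\,dx\\&\quad=\int_{F_k}\frac h{|\nabla g_k|}\Big[\int\Phi(t,g_k^*)\exp\Big(-it\,\frac{u\cdot\nabla g_k}{|\nabla g_k|^2}\Big)dt\Big]e^{-iu\cdot x/\varepsilon}\,d\sigma+o(1).\end{aligned}\tag{8.6}$$

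The integrand on the left is supported in $\mathcal N_n$. By Step 1 it suffices to treat $h$ supported in a ball of radius $r$. The $z$-support of the integrand then eventually lies in any given neighbourhood of the compact set

$$\{|z|\le r,\ g_k=0,\ \text{all }g_l\ge0\},$$

on which $\nabla g_k\ne0$ by (R1).

Near this set use the coordinates $(z,t)\mapsto z_t$, where $g_k(z)=0$ and $z_t$ is the flow of $\nabla g_k/|\nabla g_k|^2$ started at $z$. They satisfy

$$g_k(z_t)=t,\qquad z_t=z+t\nabla g_k/|\nabla g_k|^2+O(t^2),$$

and the volume element is $\{1+O(t)\}\,d\sigma\,dt/|\nabla g_k|$.

Replace $t$ by $\varepsilon t$. The new $t$ ranges over a bounded interval, since $\Phi(t,v)=0$ for $|t|>1+|v|$. By (R2), the product of the $H_{n,l}$ tends to the indicator of $F_k$ for $\sigma$-almost every $z$. Take out the factor $e^{-iu\cdot(z,A)/\varepsilon}$, which has modulus one. The rest of the integrand converges in $L^1$ by dominated convergence, proving (8.6).

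*Step 5: the frequency zero.* Telescope the difference $\prod_kH(g_k/\varepsilon+g_k^*)-\prod_kI\{g_k>0\}$, and apply (8.6) with $u=0$ and $h=\lambda^2\phi_a$. We have

$$\int[H(t+v)-I\{t>0\}]\,dt=v-{\rm E}U,$$

and the mean of $e_0(x)+V(a;x)$ over a standard normal $A$ is $\pi_a(z)$. Removing the cut-off costs $o(1/n)$. Hence

$$I_n(0)=\int_{\mathcal C}\lambda^2\phi_a\,dx+\varepsilon\{Q(\mathcal C,\lambda)+O(\eta)\}+o(\varepsilon).\tag{8.7}$$

*Step 6: the other frequencies.* Let $u\ne0$. The part of $I_n(u)$ containing $\varepsilon e_u$ is $o(\varepsilon)$ by the Riemann–Lebesgue lemma, since $\Psi_n\phi e_u$ converges in $L^1$. Integration by parts turns the remaining part into

$$\frac{\varepsilon\psi(\rho u)}{i|u|^2}\int u\cdot\nabla(\Psi_n\phi)\,e^{-iu\cdot x/\varepsilon}\,dx.$$

When the derivative falls on $W_n\phi$, the integral is $o(1)$, again by Riemann–Lebesgue. When it falls on some $g_k^*$, it is $O(\varepsilon)$ by (8.4). When it falls on $g_k/\varepsilon$, we use (8.6). This gives

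$$\frac{I_n(u)}\varepsilon=\psi(\rho u)\sum_k\int_{F_k}\lambda^2\phi_a\frac{u\cdot\nabla g_k}{i|u|^2|\nabla g_k|}\,{\rm E}\exp\Big\{-i(U-g_k^*)\frac{u\cdot\nabla g_k}{|\nabla g_k|^2}\Big\}\,e^{-iu\cdot x/\varepsilon}\,d\sigma+o(1).\tag{8.8}$$

Consider a connected component of the analytic manifold $F_k\times\mathbb R^{m-d}$. If $u\cdot x$ is not constant on it, its critical points form a null set. The map $x\mapsto u\cdot x$ then sends absolutely continuous measures to absolutely continuous measures. By Riemann–Lebesgue, all such components together contribute $o(1)$ to (8.8).

If $u\cdot x$ is constant on the component, then $u$ has zero $A$-part, and the component of $F_k$ is an open part of a hyperplane with normal $u$. By analyticity $g_k$ vanishes on the whole hyperplane. Now $\Gamma$ contains a non-zero multiple of a unit vector $(\nu,0)$ exactly when $\nu\cdot l_1$ is lattice. The multiples are then $u=(2\pi j\nu/s,0)$ for $j\in\mathbb Z$, with $\chi(u)=e^{2\pi ij\beta/s}$. So only lattice pieces survive.

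On a lattice piece, multiply (8.8) by $\chi(u)^n$ and sum over $j\ne0$. The integrand becomes $s\lambda^2\phi_a\,{\rm sign}(\partial_\nu g_k)$ times

$${\rm E}\sum_{j\ne0}\frac{\psi(2\pi\rho j\nu/s,0)}{2\pi ij}\exp\Big\{-2\pi ij\Big(\Theta_n+\frac U{s\,\partial_\nu g_k}\Big)\Big\}={\rm E}\,B(\Theta_n+\Upsilon),\tag{8.9}$$

where $\Upsilon=U/(s\,\partial_\nu g_k)+\rho\,(\nu,0)\cdot N/s$, with $U$ and $N$ independent. To see (8.9), note that $B(t)$ has Fourier series $\sum_{j\ne0}e^{-2\pi ijt}/(2\pi ij)$, and that its convolution with a density is continuous.

Taking $\eta=\rho=1$ in (8.5) and (8.7)–(8.9) proves the $O(\varepsilon)$ assertion.

*Step 7: removing the smoothing.* For any $t>0$,

$$|{\rm E}B(\Theta_n+\Upsilon)-B(\Theta_n)|\le t+\Pr\{|\Upsilon|>t\}+I\{{\rm dist}(\Theta_n,\mathbb Z)\le t\}.$$

Integrate over the piece against $\lambda^2\phi_a\,d\sigma$. The second term does not depend on $n$, and its integral tends to zero as $\eta,\rho\to0$.

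On a rigid piece the third term vanishes for small $t$ along a separated sequence. On a non-rigid piece, $g_k^*/\partial_\nu g_k$ is a non-constant ratio of functions analytic on the hyperplane times $\mathbb R^{m-d}$, so its level sets are null. The image of our measure under $\Theta_n$ modulo one is therefore a rotation of a fixed finite measure without atoms. The integral of the third term thus tends to zero with $t$, uniformly in $n$.

Let $n\to\infty$, then $\rho\to0$, then $\eta\to0$, and finally $t\to0$. Both bounds from Step 2 give the stated expansion. ■

**PROOF OF THEOREM 4.1.** By Hölder's inequality, (A3) and Lemma 3.1, ${\rm E}\Lambda_n^2I\{\Omega_n^c\}=o(\varepsilon)$. Apply Proposition 3.2 to each branch with $T_n=\Lambda_{n,j}$, and sum. This proves (4.3) in the sense of (i).

Suppose $\tau_0>0$ and put $e=P_\emptyset w/\tau_0$. The first terms of weights and selection constraints are constant in direction $e$, and the weights sum to one. Hence

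$$\lambda_j(z+te)=\lambda_j(z)+\tau_0t.\tag{8.10}$$

The new constraint therefore has gradient of length at least $\tau_0$, which gives (R1). Where all constraints are non-negative, its zero set is transversal to that of each selection constraint, which gives (R2). This zero set is a graph over $e^\perp$, so it contains a hyperplane only if $\lambda_j$ is affine. This gives (R3). Proposition 3.2 with $T_n=1$ now proves (4.2) in the sense of (i).

For (ii) and (iii) it is enough, by passing to subsequences, to consider $\delta_n\to\delta$ and $y_n\to y\in[-\infty,\infty]$. We check that Steps 1–6 remain valid.

For the risk, the cells do not depend on $\delta$. The other functions converge locally uniformly with their derivatives, under common growth bounds. All the $L^1$ limits used above are then unchanged.

For the distribution function with finite $y$, (8.10) shows that translation by $(y_n+w\cdot a_n)e/\tau_0$ makes the first terms of all constraints independent of $n$. These translations converge, and they multiply the oscillating exponentials by constants of modulus one. The preceding argument therefore applies.

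If $y=\pm\infty$, the bounds of Steps 1–3 hold with constants independent of $y_n$, because the derivatives of $y_n-\lambda_j$ do not involve $y_n$. The layer of this constraint leaves every bounded set, so its integrals in (8.6) are $o(1)$ by Step 1. Elsewhere its factor converges pointwise to one or to zero. Likewise $Q(\mathcal C_j(y_n),1)$ converges to $Q(\mathcal C_j,1)$ or to zero.

In each case, $\eta=\rho=1$ gives (iii). Without lattice pieces all terms (8.8) tend to zero, and letting $\rho\to0$ and then $\eta\to0$ gives (ii). ■

We use two facts about even quadratic polynomials in the next proofs.

First, $g(0)=g(z)-\frac12z\cdot\nabla g(z)$. Hence (R1) holds for $g$ whenever $g(0)\ne0$.

Second, suppose two such polynomials have a common zero set of positive $(d-1)$-dimensional measure. Then they are proportional, or both vanish on a hyperplane through the origin. Indeed, they must have a common factor, and a common factor $\nu\cdot z-b$ with $b\ne0$ brings with it the factor $\nu\cdot z+b$.

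**PROOF OF PROPOSITION 5.1.** Symmetry, (R3) and the partition property are clear from (5.1). The $g_{S,S'}$ depend only on $(I-P_\emptyset)z$. The kernel of $P_S-P_{S'}$ is $\mathcal E_{S\cap S'}\oplus\mathcal E_{S\cup S'}^\perp$, so its rank is the size of the symmetric difference of $S$ and $S'$.

For (R1), only the case $|S|=|S'|$ remains. Put $S_0=S\cap S'\in\mathcal S$. The kernel of $P_S-P_{S'}$ is contained in that of $P_S-P_{S_0}$, so

$$g_{S,S_0}\le|(P_S-P_{S_0})z|^2-2\le C|\nabla g_{S,S'}|^2-2.$$

Thus either $|\nabla g_{S,S'}|^2\ge1/C$ or $g_{S,S_0}\le-1$, and (R1) follows.

If $g_{S,S'}$ vanishes on a hyperplane missing the origin, it is proportional to $(\nu\cdot z)^2-b^2$. The rank is one, so the models differ by one parameter and $\nu=\pm\nu_{S_0,j}$.

If it vanishes on a hyperplane through the origin, then $|S|=|S'|$ and the rank is two. Hence

$$g_{S,S'}=(\nu_{S_0,j}\cdot z)^2-(\nu_{S_0,k}\cdot z)^2,$$

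and the normal is proportional to $\nu_{S_0,j}\pm\nu_{S_0,k}$. Reflection in this hyperplane maps $\mathcal E_S$ to $\mathcal E_{S'}$. So $S$ and the hyperplane determine $S'$.

Condition (R2) can therefore fail only if $g_{S,S'}$ and $g_{S,S''}$ are proportional. Three distinct projections would then lie on a line. This is impossible, since all orthogonal projections lie on the sphere ${\rm Tr}\{(P-\frac12I)^2\}=d/4$. ■

**PROOF OF PROPOSITION 5.2.** The weights are tame functions of expandable variables, have the required parity, and there are no constraints. By the proof of Theorem 4.1, it remains to show that $\lambda=\sum_Sc_S\lambda_S$ is not affine.

If it were, the odd function $\lambda+w\cdot a$ would equal $v\cdot z$ for some $v$, so that

$$\sum_Se^{-|S|}\exp(\tfrac12|P_Sz|^2)\,(P_Sw-v)\cdot z=0\quad\text{for all }z.$$

Choose $z$ so that the $|P_Sz|$ are distinct and $(P_Sw-v)\cdot z\ne0$ whenever $P_Sw\ne v$. Along the ray through $z$, the fastest growing non-zero term cannot be cancelled. Hence all $P_Sw=v$, contrary to assumption. ■

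**PROOF OF PROPOSITION 5.3.** By Lemma 3.1, $D_n$ has an odd first term and an even second term. The estimated coefficients have constant first terms and linear second terms. Each estimated ${\rm FIC}_S$ is therefore expandable, with even first term and odd second term. This settles the smoothed version.

For selection, the differences ${\rm FIC}_{S'}-{\rm FIC}_S$ are even quadratics that do not vanish at the origin. This gives (R1), (R3) and the partition property. Condition (R2) can fail only if two differences are proportional.

In that case, with $v_S=(I-P_S)w$, three matrices $v_Sv_S^{\rm t}$ lie on a line. They are distinct, since their traces $|w|^2-\tau_S^2$ are. One is then a proper convex combination of the others and has rank at most one, which forces the three vectors onto a line through the origin. But each satisfies $v\cdot w=|v|^2$, an equation with at most two solutions on such a line. ■

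**PROOF OF COROLLARY 6.1.** Under $(x,a)\mapsto(-x,-a)$, the regions, $\phi_a$ and $\lambda_j^*$ are unchanged, while $\lambda_j$, $\pi_a$ and $g_k^*$ change sign. Hence $R$ is even and, by (3.3), $R_1$ is odd. Both are continuous.

Maximisers of $R+\varepsilon R_1$ accumulate only in $\Delta_0$, so

$$\max_\Delta(R+\varepsilon R_1)=\max_\Delta R+\varepsilon\max_{\Delta_0}R_1+o(\varepsilon).$$

Since $\Delta_0=-\Delta_0$, the last maximum equals that of $|R_1|$. Now use Theorem 4.1(ii). ■

**PROOF OF PROPOSITION 6.2.** (a) For $\vartheta\in[2,3]$, take the exponential family generated by the uniform distribution on $\{0,1,\vartheta\}$. Let $m_\vartheta$ and $\sigma_\vartheta$ be the mean and standard deviation of this uniform distribution. Parametrise by $\mu=\gamma=({\rm E}Y-m_\vartheta)/\sigma_\vartheta$, with $\gamma_0=0$. Then $D_n=Z_n$.

The estimator $\hat\gamma_{\rm full}I\{D_n^2>2\}$ is a regular symmetric scheme satisfying (A1)–(A3), with $g^*=0$ and $R_1(0)=0$. Put

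$$d_n(\vartheta)=\sqrt n\,\big[{\rm E}_0Z_n^2I\{Z_n^2>2\}-{\rm E}Z^2I\{Z^2>2\}\big],$$

where $Z$ is standard normal. The first expectation is a finite sum of lower semicontinuous functions of $\vartheta$, so $d_n$ is lower semicontinuous.

For rational $\vartheta$ the score is lattice, with $\beta/s$ rational. Restrict $n$ to multiples of the denominator of $\beta/s$. The lattice term in (4.3) is then $4s\phi(\sqrt2)B(\sqrt{2n}/s)$ whenever $\sqrt{2n}/s$ is not an integer. These numbers are dense modulo one, because they diverge with increments tending to zero. Along a subsequence with fractional parts tending to $\frac34$, Theorem 4.1(i) shows that $d_n(\vartheta)$ has a positive limit.

For every $n_0$, the open set $\bigcup_{n\ge n_0}\{\vartheta:d_n(\vartheta)>\kappa_n\}$ therefore contains all rationals in $[2,3]$. By Baire's theorem the intersection of these sets contains an irrational $\vartheta$. For this value the score is non-lattice, and $d_n(\vartheta)/\sqrt n$ is the remainder in (4.3).

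(b) Give weight $h(Z_n)^{1/2}$ to the wide model. Then

$${\rm E}\Lambda_n^2-{\rm E}\Lambda^2={\rm E}_0h(Z_n)Z_n^2-{\rm E}h(Z)Z^2.$$

The right hand side is a linear functional of bounded continuous $h$. It has norm two, since $Z_n$ is discrete and $Z$ is not. By the uniform boundedness principle, its ratio to $\kappa_n$ is unbounded for some $h$. The functional vanishes on constants, so $h$ can be shifted and scaled to take values in $[0,1]$. ■
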